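# A SHORT PROOF THAT THE NI/G/NI/ND CAPACITATED LOT SIZE PROBLEM IS POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bitran and Yanasse proved that the single item capacitated lot size problem with linear production and holding costs can be solved in $O(T^4)$ time when setup costs and unit production costs are non-increasing and capacities are non-decreasing. Later work lowered the bound to $O(T^2)$. We give a short, self-contained proof of the $O(T^2)$ bound under the same hypotheses. One exchange argument shows that, in a suitable optimal plan, the output of any period that opens with stock is determined by the inventory at its end. The Wagner–Whitin recursion, with a capacity test added, then solves the problem.

## 1. INTRODUCTION

A single product is to be made over $T$ periods, within given capacities and without backlogging. The problem is

$$
\begin{aligned}
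(P)\qquad \min\ & \sum_{t=1}^{T}\,[\,s_t\delta(X_t)+v_tX_t+h_tI_t\,]\\
\text{s.t. }\ & I_{t-1}+X_t-I_t=d_t, && t=1,\dots,T,\\
& 0\le X_t\le C_t,\quad I_t\ge 0, && t=1,\dots,T.
\end{aligned}
$$

The variables are the output $X_t$ and the closing inventory $I_t$. The data are the demand $d_t$, the capacity $C_t$, the setup cost $s_t$, and the unit costs $v_t$ of production and $h_t$ of holding. We write $\delta(x)=1$ for $x>0$ and $\delta(0)=0$.

Wagner and Whitin [10] solved the uncapacitated problem in $O(T^2)$ time, and Florian and Klein [5] gave a polynomial algorithm for constant capacity. With arbitrary capacities (P) is NP-hard, as Florian, Lenstra and Rinnooy Kan [6] showed. Mehiri, Absi and Suzanne [7] give a recent account of polynomial cases.

The main algorithmic theorem of Bitran and Yanasse [2, Proposition 3.2 and Corollary 3.1] is that the class NI/G/NI/ND, defined below, can be solved in $O(T^4)$ time, and in $O(T^3)$ time if capacity is constant. Their proof has five ingredients:

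- the description of extreme points in [5];
- an extension of a property due to Baker, Dixon, Magazine and Silver [1];
- a transformation of the data that makes $d_t\le C_t$;
- a second exchange argument;
- a parametric search over the first lot of each subplan.

Chung and Lin [4] reached $O(T^2)$ by developing further properties of optimal solutions and restricting the search to "candidate subplans". Van den Heuvel and Wagelmans [9] obtained the same bound by deriving a backward form of the piecewise linear value function method of Chen, Hearn and Lee [3], which is exponential in general, and adapting it to this class. Pochet and Wolsey [8] used mixing sets to give a compact linear program for the class.

The proof below consists of one exchange argument and one recursion. It uses none of the five ingredients as a separate step, needs no piecewise linear functions or polyhedral theory, and relies on no cited result.

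What we offer is this shorter proof; the running time is not new. Postponing production is the device of [1] and [2], and our exchange merges the arguments behind Propositions 2.1 and 2.4 of [2]. The recursion over periods with zero inventory comes from [10] and [5]. As we recall them, [4] and [8] also build subplans backward from their last period, so the algorithm should be regarded as known in substance. Our account of [4], [8] and [9] rests on their abstracts and on recollection, not on a line by line comparison.

**Assumptions**

- All data are non-negative, and $I_0=0$. Integrality is not required, and demand may exceed capacity in any period.
- The instance belongs to the class NI/G/NI/ND of [2]. That is, the $h_t$ follow no particular pattern and
$$s_1\ge\dots\ge s_T,\qquad v_1\ge\dots\ge v_T,\qquad C_1\le\dots\le C_T .$$

**Notation**

A *plan* is a feasible solution $(X,I)$ of (P). We put $c_t(x)=s_t\delta(x)+v_tx$. The subclass with constant capacity is denoted NI/G/NI/C. Running times count arithmetic operations and comparisons.

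Section two contains the exchange argument and section three the algorithm. Section four closes with some comments and a question.

## 2. A PROPERTY OF OPTIMAL PLANS

The quantity $I_t+d_t$ is what period $t$ must supply, from stock or from production. The following result says that a period which opens with stock produces only when this quantity exceeds its capacity, and then produces at capacity.

**Proposition 2.1:** Every feasible problem in NI/G/NI/ND has an optimal plan such that $I_T=0$ and, whenever $I_{t-1}>0$,

$$
X_t=\begin{cases}C_t & \text{if } I_t+d_t>C_t,\\ 0 & \text{otherwise.}\end{cases}\tag{2.1}
$$

**Proof:** The plans form a compact set and the cost is lower semicontinuous, so the optimal plans form a non-empty compact set. Take one that minimizes $\sum_t I_t$. Any plan with less total inventory then costs strictly more.

If $I_T>0$, a small reduction of the last positive lot gives a plan with less inventory and no greater cost. Hence $I_T=0$.

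Now let $I_{t-1}>0$. If $X_t=C_t$, then $I_t+d_t=I_{t-1}+C_t>C_t$, and (2.1) holds. So suppose $X_t<C_t$. Let $u$ be the last period before $t$ with $X_u>0$, which exists because $I_0=0$. Move

$$\varepsilon=\min\{X_u,\ C_t-X_t,\ I_{t-1}\}>0$$

units of output from period $u$ to period $t$. This lowers each of $I_u\ge\dots\ge I_{t-1}$ by $\varepsilon$ and changes no other inventory. The result is a plan with less total inventory, and it therefore costs strictly more.

Holding costs have not risen, and neither have variable production costs, since $v_t\le v_u$. Thus the move has created a setup in $t$. Since $s_t\le s_u$, it cannot also have removed the setup in $u$. In other words,

$$X_t=0\qquad\text{and}\qquad \varepsilon<X_u\le C_u\le C_t=C_t-X_t .$$

So $\varepsilon$ is smaller than the first two terms of the minimum and must equal the third. Consequently $I_t+d_t=I_{t-1}=\varepsilon<C_t$, and (2.1) holds with $X_t=0$. ∎

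It is instructive to compare (2.1) with the rule in [2], which is that $I_{t-1}<d_t$ whenever $I_{t-1}X_t>0$. That rule needs the data to be transformed first: it fails for the only plan when $C=(1,1,1)$ and $d=(0,0,3)$. It is also applied forward in time, starting from a first lot whose size has to be searched for. Rule (2.1) holds for the data as given, and it is applied backward from an inventory known to be zero.

## 3. A POLYNOMIAL TIME ALGORITHM

Fix a period $k$, and run rule (2.1) backward from zero inventory. That is, put $J_k=0$ and, for $t=k,k-1,\dots,1$,

$$
Y_t=\begin{cases}C_t & \text{if } J_t+d_t>C_t,\\ 0 & \text{otherwise,}\end{cases}
\qquad J_{t-1}=J_t+d_t-Y_t .\tag{3.1}
$$

These numbers depend only on $k$ and the data, and all are non-negative.

If $J_t+d_t\le C_t$, define *subplan $(t,k)$* as follows. It enters period $t$ without stock, produces $J_t+d_t$ in that period, and produces $Y_j$ in periods $j=t+1,\dots,k$. By (3.1) its closing inventories are $J_t,\dots,J_k$. It is therefore feasible on periods $t,\dots,k$ and ends without stock. Its cost is

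$$
E_{tk}=c_t(J_t+d_t)+h_tJ_t+\sum_{j=t+1}^{k}[\,c_j(Y_j)+h_jJ_j\,].
$$

If $J_t+d_t>C_t$, put $E_{tk}=\infty$. Finally, let

$$
f_0=0,\qquad f_k=\min_{1\le t\le k}\{f_{t-1}+E_{tk}\},\qquad k=1,\dots,T.\tag{3.2}
$$

**Proposition 3.1:** For a problem in NI/G/NI/ND, $f_T$ is the optimal value if the problem is feasible, and $f_T=\infty$ otherwise.

**Proof:** If $f_T$ is finite, joining the subplans selected by (3.2) gives a plan of cost $f_T$.

Conversely, suppose the problem is feasible. Take the optimal plan of Proposition 2.1 and cut it after every period that closes with zero inventory. A piece $t,\dots,k$ has $I_{t-1}=I_k=0$ and $I_{j-1}>0$ for $t<j\le k$. Start from $I_k=J_k=0$ and compare (2.1) with (3.1). For $j=k,k-1,\dots,t+1$ in turn we obtain $X_j=Y_j$ and $I_{j-1}=J_{j-1}$. Then $J_t+d_t=X_t\le C_t$.

The piece is thus subplan $(t,k)$, and its cost is $E_{tk}$. Applying $f_k\le f_{t-1}+E_{tk}$ to the successive pieces shows that $f_T$ is at most the optimal value. ∎

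**An $O(T^2)$ Algorithm for NI/G/NI/ND**

One backward pass yields $E_{tk}$ for all $t\le k$:

```
f[0] := 0
for k := 1 to T
    f[k] := ∞;  R := 0;  K := 0
    for t := k down to 1
        K := K + h[t]·R;  R := R + d[t]
        if R ≤ C[t] then  f[k] := min{ f[k], f[t−1] + K + c_t(R) }
                    else  K := K + c_t(C[t]);  R := R − C[t]
```

If the capacities never bind, the last line is never executed and this is the algorithm of [10].

**Proposition 3.2:** For any problem in NI/G/NI/ND, an optimal plan can be found, or infeasibility established, in $O(T^2)$ time and $O(T)$ space.

**Proof:** By induction, step $t$ of the inner loop begins with $R=J_t$ and $K=\sum_{j=t+1}^{k}[c_j(Y_j)+h_jJ_j]$. The program therefore evaluates (3.2), in $T(T+1)/2$ steps of constant time, and Proposition 3.1 applies. To recover the plan, store a minimizing $t$ for each $k$, trace these back from $T$, and repeat (3.1) on each selected subplan. ∎

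Both bounds of Bitran and Yanasse follow.

**Corollary 3.1:** The class NI/G/NI/ND is solvable in $O(T^4)$ time, and its subclass NI/G/NI/C in $O(T^3)$ time.

## 4. CONCLUSIONS AND TOPICS FOR FURTHER RESEARCH

The three monotonicity conditions are each used once, all in the same exchange. The condition on $v_t$ makes postponing output harmless. The condition on $s_t$ makes moving a setup harmless. The condition on $C_t$ ensures that an earlier lot fits into a later idle period.

In particular, the condition on $v_t$ can be weakened to the non-speculative condition $v_{t+1}\le v_t+h_t$ used in [8], with the other assumptions unchanged. The exchange alters production and holding costs, apart from setups, by $\varepsilon(v_t-v_u-h_u-\dots-h_{t-1})$. This is still at most zero, and the rest of the proof is the same.

We have not revisited the other results of [2], such as those on NP-hardness. A natural question concerns the $T$ backward passes, which the algorithm performs independently although they all follow the rule (3.1). We do not know whether they can share enough work to solve NI/G/NI/ND in $o(T^2)$ time.
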